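# Multiparametric optimization: the least number of parameters for a stable singularity of the combinatorial partition code is thirteen

Claude

*Autonomous unpublished manuscript*

We study parametric optimization problems in finite dimensions, with inequality constraints and $C^2$ data. Their Karush–Kuhn–Tucker points satisfying the Mangasarian–Fromovitz constraint qualification are partitioned according to the active constraints and the supports of the extremal Lagrange multipliers. Günzel, Jongen and Hirabayashi showed, using 74 parameters and 33 constraints, that a class of this partition can have a singularity which survives all small perturbations of the data. We prove that the least number of parameters for which this happens is 13. With at most 12 parameters, or at most three state variables, all classes are generically manifolds. With 13 parameters, stable singularities occur in every state dimension $n\ge5$, and ten constraints suffice for $n=6$. For $n=4$ we give an example with 38 parameters and 18 constraints.

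**Keywords:** Parametric optimization, partition code, stable singularity, realization space

## 1. Introduction

For $y\in\mathbb R^p$, let $\mathcal P(y)$ be the problem

$$\mathcal P(y):\qquad \min\{\,f(x,y)\mid x\in\mathbb R^n,\ g_j(x,y)\ge0,\ j=1,\dots,m\,\}.$$

The data $(f,g)$ belong to $C^2(\mathbb R^{n+p},\mathbb R^{1+m})$, which carries the strong (Whitney) $C^2$-topology. Write $\mathcal G_0(x,y)=\{j\mid g_j(x,y)=0\}$. Let $\Sigma$ consist of the feasible pairs $(x,y)$ at which the Karush–Kuhn–Tucker condition and the Mangasarian–Fromovitz constraint qualification hold:

- **KKT:** $D_xf=\sum_{j\in\mathcal G_0}\mu_jD_xg_j$ for some $\mu\ge0$.
- **MFCQ:** some $\xi\in\mathbb R^n$ satisfies $D_xg_j\,\xi>0$ for all $j\in\mathcal G_0$.

At a point of $\Sigma$ the multipliers $\mu$ form a polytope (Gauvin 1977). Let $\mathcal J(x,y)$ be the family of their inclusion-minimal supports, that is, of the supports of the vertices. The map $\mathcal X=(\mathcal G_0,\mathcal J)$ is the *partition code* of Günzel, Jongen, Hirabayashi 1994. We call a point of $\Sigma$ *singular* if the fibre of $\mathcal X$ through it is not a $C^1$-submanifold there.

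Put $\mathcal S=\{(u,v)\in\mathbb R^2\mid uv=0\}$. The main theorem of the paper just cited gives, for $(n,m,p)=(4,33,74)$, a nonempty open set of data for which a fibre has the singularity $\mathcal S$. We determine how many parameters such a stable singularity requires.

**THEOREM 1.1**

**(a)** *Let $p\le12$ or $n\le3$, and let $m$ be arbitrary. For all data in a $C^2$-open and dense set, $\Sigma$ has no singular point.*

**(b)** *Let $n,m,p_0$ be as in one row of the table, and let $p\ge p_0$.*

| state dimension | constraints | $p_0$ |
|---|---|---|
| $n=4$ | $m\ge18$ | $38$ |
| $n=5$ | $m\ge11$ | $13$ |
| $n\ge6$ | $m\ge n+4$ | $13$ |

*There are a value of the code and a nonempty $C^2$-open set $\mathcal F$ such that, for all $(f,g)\in\mathcal F$, the fibre of this value is at some point diffeomorphic with*
$$\mathcal S\times\mathbb R^{p-p_0}\times\{0\}\subset\mathbb R^{n+p}$$
*at the origin. The set $\mathcal F$ contains a family of strictly convex quadratic programs with linear constraints.*

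"Diffeomorphic" refers to a local $C^1$-diffeomorphism of the ambient space. The fibres in (b) are not even topological manifolds. Thus, for every $n\ge5$, the threshold is exactly 13 in both the differentiable and the topological sense. For $n=4$ we only show that it lies between 13 and 38.

The question is related to realization spaces of polytopes and oriented matroids. Universality theorems show that these spaces can be arbitrarily complicated (Mnëv 1988; Richter-Gebert, Ziegler 1995; Günzel 1996), but do not locate the first singularity. Rastanawi, Sinn, Ziegler 2021 gave Jacobian criteria for smoothness. They showed that the bipyramid over a triangular prism has a smooth realization space of unexpected dimension, and that the realization space of the 24-cell is not smooth (see also Brysiewicz, Sinn 2026). For matroids of rank three over $\mathbb C$, singularities first occur with twelve elements (Corey, Luber 2023). In optimization, Günzel 2012 proved that convex quadratic problems exhibit all generic local structures of the stationary point set, up to stratified isomorphism.

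We know of no earlier determination of the parameter threshold. Our main tool is a lower bound on the codimension of the singular locus of any polytope realization space. Our examples also yield a 4-polytope with only ten vertices whose realization space is not a topological manifold.

Section 2 reduces the theorem to two statements on vector configurations. These are proved in Section 3.

## 2. The model in jet-space

We use the jet model of Günzel, Jongen, Hirabayashi 1994. The choice of quadratic data and the genericity argument below follow Günzel 2012. Put

$$j^1=(g,D_xf,D_xg_1,\dots,D_xg_m):\ \mathbb R^{n+p}\to\mathbb R^m\times(\mathbb R^n)^{1+m},$$

and write $z=(b,w_0,\dots,w_m)$ for a point of the target. Feasibility, KKT and MFCQ define a semi-algebraic set $\mathbf K$ with $\Sigma=(j^1)^{-1}(\mathbf K)$. The code is defined on $\mathbf K$ in the same way as on $\Sigma$, and $j^1$ preserves it.

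For a matrix $A$, let $A_S$ be the submatrix with column set $S$. We call $S$ a *positive circuit* if these columns are minimally dependent and their dependence has positive coefficients. The positive circuits are the minimal supports of the nonzero nonnegative vectors in $\ker A$. Each such vector is a sum of dependences supported on positive circuits.

For $z\in\mathbf K$, let $A(z)$ have the columns $-w_0$ and $w_j$, $j\in\mathcal G_0$. By MFCQ, its positive circuits are exactly the sets $\{0\}\cup I$ with $I\in\mathcal J(z)$.

**LEMMA 2.1 (Persistence Lemma)** *A matrix $A$ sufficiently close to $\bar A$ has the same positive circuits as $\bar A$ if and only if every positive circuit of $\bar A$ is dependent in $A$. In that case $\operatorname{rk}A_E=\operatorname{rk}\bar A_E$ for every union $E$ of positive circuits.*

PROOF. Independent sets remain independent. So a positive circuit that remains dependent remains a positive circuit, and its normalized dependence varies continuously. By compactness, every positive circuit of a nearby $A$ supports a nonzero nonnegative dependence of $\bar A$. It therefore contains a positive circuit of $\bar A$, and equals that circuit if the latter is dependent in $A$. This proves the equivalence.

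The space $\ker\bar A_E$ contains a strictly positive vector, so it has a basis supported on positive circuits. This basis persists, and the dimension of the kernel cannot increase locally. ∎

**DEFINITION 2.1** *A set has a* crossing of order $c$ *at a point if it locally equals $\Phi^{-1}(\mathcal S\times\{0\})$, where $\Phi$ is a smooth submersion into $\mathbb R^2\times\mathbb R^{c-2}$ vanishing at that point. A vector configuration $\bar v$ has such a crossing if the set of configurations with the same positive circuits has one at $\bar v$.*

**LEMMA 2.2** *Suppose that $\bar v\in(\mathbb R^{n_0-1})^{m_0}$ spans $\mathbb R^{n_0-1}$ and has a crossing of order $c$. Then the conclusion of Theorem 1.1(b) holds with $p_0=m_0+c-n_0$ whenever $n\ge n_0$, $m\ge m_0+n-n_0$ and $p\ge p_0$.*

PROOF. Let $k=n-n_0$. In $\mathbb R^{n_0-1}\times\mathbb R\times\mathbb R^k$ put

$$\bar w_0=(0,1,e_1+\dots+e_k),\qquad \bar w_j=(\bar v_j,1,0)\ \ (1\le j\le m_0),\qquad \bar w_{m_0+i}=(0,0,e_i)\ \ (1\le i\le k).$$

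Set $\bar b_j=0$ for $j\le m_0+k$, and $(\bar b_j,\bar w_j)=(1,0)$ for the remaining constraints. The configuration $\bar v$ has a positive circuit, since otherwise Lemma 2.1 would exclude a crossing. Hence $\bar z\in\mathbf K$, and the active $\bar w_j$ span $\mathbb R^n$.

The positive circuits of $A(\bar z)$ arise from those of $\bar v$ by adjoining $0,m_0+1,\dots,m_0+k$. For $z$ near $\bar z$, project $w_1,\dots,w_{m_0}$ to $\mathbb R^{n_0-1}$ along the span of the adjoined vectors. This defines a submersion $z\mapsto v$, and an enlarged circuit is dependent in $A(z)$ exactly when the original one is dependent in $v$. By Lemma 2.1, the fibre in $\mathbf K$ has a crossing of order $m_0+k+c=n+p_0$ at $\bar z$. It is given by a submersion $\Phi$ having the active $b_j$ among its components.

Take an affine map $y\mapsto(b(y),w(y))$ with value $\bar z$ at $0$, and put

$$f=\tfrac12|x|^2+w_0(y)\,x,\qquad g_j=b_j(y)+w_j(y)\,x.$$

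The derivative $D_x(\Phi\circ j^1)(0,0)$ is injective, because the active $\bar w_j$ span. Moreover $j^1(0,y)=(b(y),w(y))$. Since $p\ge p_0$, we can choose the affine map so that the origin is a regular zero of $\Phi\circ j^1$.

A small $C^2$-perturbation of the data perturbs $\Phi\circ j^1$ slightly in $C^1$, so a regular zero persists nearby. There the components of $\Phi\circ j^1$ extend to $C^1$-coordinates, in which the fibre has the required form. ∎

For part (a) we pass to the Gale dual (cf. Ziegler 1995). A *cone configuration of dimension $d$* is a matrix $U=(u_e)_{e\in E}$ whose columns span $\mathbb R^{d+1}$ and lie in an open linear half-space. Its *faces* are the sets $\{e\mid au_e=0\}$, where $a$ is a row vector with $aU\ge0$. Its *facets* are the faces of rank $d$. The *realization space* $\mathcal R(U)$ consists of all cone configurations of the same size with the same facets.

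The complements of the facets are the minimal supports of the nonzero nonnegative vectors in the row space. Writing the row space as a kernel and applying Lemma 2.1, we obtain for $V$ near $U$:

$$V\in\mathcal R(U)\iff \operatorname{rk}V_F\le d\text{ for all facets }F\text{ of }U\iff\operatorname{rk}V_G=\operatorname{rk}U_G\text{ for all faces }G\text{ of }U.\tag{1}$$

For the last condition, recall that the facets determine the face lattice, and hence the rank of each face.

Let $\operatorname{Sing}Y$ be the set of points of $Y$ at which $Y$ is not a $C^1$-submanifold. This operation commutes with preimages under submersions. If $Y$ is nonempty and semi-algebraic, then $\operatorname{Sing}Y$ is semi-algebraic of smaller dimension (Bochnak, Coste, Roy 1998).

**LEMMA 2.3** *Suppose that $\operatorname{Sing}\mathcal R(U)$ has codimension at least $13-d$ in the space of matrices, for every cone configuration $U$ of every dimension $d$. Then Theorem 1.1(a) holds.*

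PROOF. Let $Z$ be the union of the singular loci of the fibres in $\mathbf K$. We first show that $\operatorname{codim}Z\ge n+13$.

Fix $\bar z\in Z$ and let $E$ be the union of the positive circuits of $\bar A=A(\bar z)$. Put $r=\operatorname{rk}\bar A_E$ and $d=|E|-r-1$. Then $|\mathcal G_0|\ge r+d$, and $\ker\bar A_E$ is the row space of a cone configuration $U$ of dimension $d$. Let $\mathcal T$ be the set of row spaces of the members of $\mathcal R(U)$. By Lemma 2.1, the fibre is described near $\bar z$ by

$$b_j=0\ \ (j\in\mathcal G_0),\qquad\operatorname{rk}A_E=r,\qquad\ker A_E\in\mathcal T.$$

The first two conditions define a manifold of codimension $|\mathcal G_0|+(n-r)(d+1)$. The kernel map from this manifold to the Grassmannian is a submersion. So is the row space map, under which $\mathcal T$ has preimage $\mathcal R(U)$. Near $\bar z$, the singular locus of the fibre therefore has codimension at least

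$$(r+d)+(n-r)(d+1)+(13-d)\ \ge\ n+13.$$

Next we show that $Z=\emptyset$ for $n\le3$. Near a point with $w_0=0$, the fibre is given by the vanishing of $w_0$ and of the active $b_j$. Near any other point, project the active $w_j$ along $w_0$ to vectors $v_j\in\mathbb R^{n-1}$. By Lemma 2.1, the conditions on these vectors are that some of them stay zero and, if $n=3$, that some pairs of nonzero planar vectors keep opposite directions. The latter are affine equations in the polar angles. Hence the fibre is a manifold.

Finally, choose a finite semi-algebraic Whitney stratification of the jet-space in which $Z$ and all fibres are unions of strata (Bochnak, Coste, Roy 1998). By the jet transversality theorem, $j^1$ is transversal to all strata for a $C^2$-open and dense set of data (Jongen, Jonker, Twilt 1986). If $p\le12$ or $n\le3$, such a map misses $Z$. At every point of $\mathbf K$ that it meets, the fibre is then a submanifold containing the stratum through that point. So $j^1$ is transversal to the fibre, and the preimage is a submanifold. ∎

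## 3. Proof of the theorem

By Lemmas 2.2 and 2.3, the theorem follows from the next two propositions.

**PROPOSITION 3.1** *There are spanning configurations of $m_0$ vectors in $\mathbb R^{n_0-1}$ with a crossing of order $c$, for*
$$(n_0,m_0,c)=(5,11,7),\quad(6,10,9),\quad(4,18,24).$$

**PROPOSITION 3.2** *For every cone configuration $U$ of dimension $d$, the set $\operatorname{Sing}\mathcal R(U)$ has codimension at least $13-d$ in the space of matrices.*

The first two crossings come from a simple alternative. If two vectors in $\mathbb R^{k+1}$ lie on $k$ hyperplanes, then either the vectors are proportional or the equations of the hyperplanes are dependent. The third crossing comes from a closure theorem in the plane. For Proposition 3.2 we study linear relations among the differentials of the equations (1). We show that, when the Jacobian has small rank, all these relations come from redundant equations.

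### Three crossings

Use coordinates $(s,t,q)\in\mathbb R\times\mathbb R\times\mathbb R^{k-1}$.

**LEMMA 3.1 (Twin Lemma)** *Let $P_1,\dots,P_N\in\mathbb R^k$ and $v_j=(1,P_j)$. Assume:*

1. *The $P_j$ have exactly $k$ positive circuits $I_1,\dots,I_k$ of size at most $k$, and each has size $k$.*
2. *The hyperplanes $H_i=\operatorname{span}\{v_j\mid j\in I_i\}=\ker\nu_i$ contain the $(s,t)$-plane, and $H_1\cap\dots\cap H_{k-1}$ equals this plane.*
3. *The $v_j$ can be moved, smoothly in small $(\gamma,\varepsilon)$, so that $H_1,\dots,H_{k-1}$ stay fixed and $H_k$ becomes $\ker(\nu_k+\gamma s+\varepsilon t)$.*

*Then the $v_j$, together with $v'=v''=(-1,0,0)$, have a crossing of order $2k+1$.*

PROOF. A positive circuit of the whole configuration consists of one of $v',v''$ and a positive circuit of the $P_j$. Sets of size $k+2$ are always dependent. Let the $\nu_i$ depend smoothly on the $v_j$. By Lemma 2.1, the positive circuits are preserved exactly when $\nu_i(v')=\nu_i(v'')=0$ for all $i$.

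By assumption 2 we can write $\nu_k=\sum_{i<k}\alpha_i\nu_i+\gamma s+\varepsilon t$, where $\gamma,\varepsilon$ are functions of the $v_j$ vanishing at the given configuration. Their differentials are independent by assumption 3. Put $\tau'=t(v')/s(v')$ and $\tau''=t(v'')/s(v'')$. The equations become

$$\nu_i(v')=\nu_i(v'')=0\ \ (i<k),\qquad\gamma+\varepsilon\tau'=0,\qquad\varepsilon\,(\tau'-\tau'')=0.$$

The $2k-1$ functions $\nu_i(v')$, $\nu_i(v'')$ ($i<k$) and $\tau'-\tau''$ have independent partial differentials with respect to $(v',v'')$. At the given configuration, $\gamma+\varepsilon\tau'$ and $\varepsilon$ have the differentials $d\gamma$ and $d\varepsilon$. So these $2k+1$ functions form a submersion. ∎

### Proof of Proposition 3.1

*The case $(5,11,7)$.* Let $k=3$, and let $c_1,c_2,c_3$ span $\mathbb R^2$ with $c_1+c_2+c_3=0$. Take the three triples

$$I_i:\qquad(-1,c_i),\quad(3,c_i),\quad(-1,-c_i).$$

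Each is a positive circuit, with coefficients $1,1,2$. A set of at most three points meeting exactly two triples is not a positive circuit, since it meets one triple in a single point, whose $q$-part cannot cancel. For one point from each triple, cancellation of the $q$-parts forces equal coefficients. The $t$-parts then cannot cancel, being three odd integers. This proves assumption 1.

The hyperplane $H_i$ is spanned by the $(s,t)$-plane and $c_i$, which gives assumption 2. Assumption 3 holds because the triples are disjoint.

*The case $(6,10,9)$.* Let $k=4$, let $c_1,c_2,c_3$ be the unit vectors of $\mathbb R^3$, and let $c_4=(2,1,1)$. Take the four pairs

$$C_i=\{((-1)^i,c_i),\ ((-1)^i,-c_i)\},\qquad i\in\mathbb Z/4.$$

Any three $c_i$ are independent. So a positive circuit missing a pair is a union of pairs, and hence is one of the sets $I_i=C_i\cup C_{i+1}$. For one point from each pair, cancellation of the $q$-parts forces coefficients proportional to $2,1,1,1$. The $t$-parts then give $-2+1-1+1\ne0$. This proves assumption 1.

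The hyperplane $H_i$ is spanned by the $(s,t)$-plane, $c_i$ and $c_{i+1}$, which gives assumption 2. Translating $C_1$ by $\theta c_2$ and $C_4$ by $\theta'c_3$ preserves $H_1,H_2,H_3$. It turns $H_4$ into $\ker(\nu_4+\gamma s+\varepsilon t)$ provided that

$$\gamma-\varepsilon+\theta\,\nu_4(c_2)=0,\qquad\gamma+\varepsilon+\theta'\nu_4(c_3)=0.$$

Since $\nu_4(c_2)$ and $\nu_4(c_3)$ are nonzero, assumption 3 holds.

*The case $(4,18,24)$.* We take Thomsen's closed hexagon from web geometry and replace two of its corners by small squares. For small $\sigma>0$ put

$$\xi=(0,-\sigma,1,3-\sigma,3),\qquad\eta=(1,3+\sigma,3,0,\sigma),$$

and let $W_i=(\xi_i,\eta_i)$, $B_i=(\xi_i,\eta_{i+1})$ for $i\in\mathbb Z/5$. Choose generic points $W_*$ on the segment $B_1B_2$ and $B_*$ on the segment $W_4W_5$. Our 18 vectors are the six vectors $(B,1)$, the six vectors $-(W,1)$, and

$$\pm(1,0,0),\quad\pm(0,1,0),\quad(-1,1,0),\quad(1,1,0).$$

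They represent 16 points of the projective plane. Comparing the two coordinates of the affine points, their sums and their differences, we find these lines with at least three points:

- the line at infinity;
- the five vertical lines $W_iB_i$ and the five horizontal lines $B_iW_{i+1}$;
- the lines $B_1W_*B_2$ and $W_4B_*W_5$, of slope $1$;
- the lines $W_1B_3$, $W_2B_4$, $W_3B_5$, of slope $-1$, on which $B-W$ is a positive multiple of $(1,-1)$;
- the lines $W_5B_1$, $W_4B_2$, of slope $-1$, on which it is a negative multiple.

These lines contain no affine points of the configuration besides those named. The list is also complete. Indeed, as $\sigma\to0$, the ten points $W_i,B_i$ tend to the vertices $(0,1),(1,0),(3,0),(3,1),(1,3),(0,3)$ of a strictly convex hexagon. A collinear triple among them would thus contain two points with the same limit. But any two such points span a listed line.

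The last two lines carry no positive circuit. On each of the other 16 lines, the vectors form a union of positive circuits. By Lemma 2.1, the positive circuits are preserved exactly when the two opposite pairs stay proportional and these 16 collinearities persist.

Normalize a nearby configuration, by a linear map and positive scalings, so that the vectors near $(1,0,0)$, $(0,1,0)$, $(-1,1,0)$, $(1,1,0)$ become $(1,0,0)$, $(0,1,0)$, $(-1,1,\zeta)$, $(1,t,\zeta')$. This normalization is a submersion. We impose four equations for the opposite pairs, the two equations $\zeta=\zeta'=0$, ten equations for the horizontal and vertical lines, and one each for $W_*$ and $B_*$. These 18 equations are independent, since each can be solved in turn for a new coordinate.

On the resulting manifold, $t$ and the $\xi_i,\eta_i$ are part of a coordinate system. The remaining conditions are

$$\xi_1+\eta_1=\xi_3+\eta_4,\qquad\xi_3+\eta_3=\xi_5+\eta_1,$$
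$$\eta_2-\eta_3=t(\xi_1-\xi_2),\qquad\eta_5-\eta_4=t(\xi_5-\xi_4),\qquad\xi_2+\eta_2=\xi_4+\eta_5.$$

The first four determine $\eta_4,\eta_3,\eta_2,\eta_5$, and the fifth then reads

$$(t-1)(\xi_1-\xi_2+\xi_4-\xi_5)=0.$$

Both factors vanish at the given configuration. This is a crossing of order $18+4+2=24$. ∎

### Stresses

In this subsection the columns of the cone configuration $U$ span distinct extreme rays of its cone. We call them *vertices*. Each facet $F$ has a normal $a_F$ with $a_FU\ge0$, and these normals span the extreme rays of the dual cone. Three distinct extreme rays of a pointed cone are independent. Consequently:

- **(F1)** Any three vertices are independent, and so are any three facet normals.
- **(F2)** If $d=4$, three vertices lie in at most two common facets.

For $X\subset E$ put $\operatorname{Dep}X=\ker U_X\subset\mathbb R^E$, $\operatorname{Ann}X=\{a\mid aU_X=0\}$ and $\operatorname{rk}X=\operatorname{rk}U_X$. Define

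$$\rho=\dim\sum_{F\text{ facet}}\operatorname{Dep}F\otimes a_F.$$

Let $\mathcal O$ be the ring of analytic function germs of the matrix $V$ at $U$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the minors of order $\operatorname{rk}G+1$ of $V_G$, for all faces $G$. By (1), its zero set is the germ of $\mathcal R(U)$.

Call $X\subset E$ *forced* if the minors of order $\operatorname{rk}X+1$ of $V_X$ lie in $\mathfrak a$. Faces are forced, and so are their subsets of the same rank.

A *lift* of $\lambda\in\operatorname{Dep}X$ is a vector $\tilde\lambda\in\mathcal O^X$ with value $\lambda$ at $U$ and $V_X\tilde\lambda\equiv0$ modulo $\mathfrak a$. A lift $\tilde a$ of $a\in\operatorname{Ann}X$ is defined likewise, by $\tilde aV_X\equiv0$.

Invertible row and column operations over $\mathcal O$ bring $V_X$ into the block form $\operatorname{diag}(1_{\operatorname{rk}X},T)$ with $T(U)=0$. The entries of $T$ generate the ideal of the above minors. From this form we read off two facts:

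- $X$ is forced if and only if a basis of $\operatorname{Dep}X$ has lifts. In particular, $X$ is forced if $\operatorname{Dep}X$ is spanned by dependences of forced subsets.
- If $X$ is forced, all elements of $\operatorname{Dep}X$ and $\operatorname{Ann}X$ have lifts, and each entry of $T$ has the form $\tilde aV_X\tilde\lambda$.

For forced $X$, define a bilinear map

$$\varphi_X:\operatorname{Dep}X\times\operatorname{Ann}X\to\mathfrak a/\mathfrak m\mathfrak a,\qquad\varphi_X(\lambda,a)=[\tilde aV_X\tilde\lambda].$$

It is well defined, because two lifts differ by a vector with entries in $\mathfrak m$, while $\tilde aV_X$ and $V_X\tilde\lambda$ have entries in $\mathfrak a$. Using the same lifts on both sides gives

$$\varphi_Y(\lambda,a)=\varphi_X(\lambda,a)\qquad\text{for forced }Y\subset X,\ \lambda\in\operatorname{Dep}Y,\ a\in\operatorname{Ann}X.\tag{2}$$

We borrow the following term from rigidity theory.

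**DEFINITION 3.1** *A* stress *is a family $\omega=(\lambda_F)$, indexed by the facets, with $\lambda_F\in\operatorname{Dep}F$ and $\sum\lambda_F\otimes a_F=0$. It is* removable *if $\varphi(\omega):=\sum\varphi_F(\lambda_F,a_F)$ vanishes.*

The next lemma extends the Jacobian criterion of Rastanawi, Sinn, Ziegler 2021, which corresponds to the absence of nonzero stresses.

**LEMMA 3.2** *Near $U$, the set $\mathcal R(U)$ lies in an analytic submanifold of codimension $\rho$. If all stresses are removable, it coincides with that submanifold.*

PROOF. For a face $G$, the normals of the facets containing $G$ span $\operatorname{Ann}G$. By (2), the map $\varphi:\bigoplus_F\operatorname{Dep}F\to\mathfrak a/\mathfrak m\mathfrak a$ is therefore onto.

The differential at $U$ is well defined on $\mathfrak a/\mathfrak m\mathfrak a$. It sends $\varphi_F(\lambda,a_F)$ to the functional $\dot V\mapsto a_F\dot V\lambda$, that is, to $\lambda\otimes a_F$. Thus it has rank $\rho$, and $\mathfrak a$ contains $\rho$ functions with independent differentials.

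If all stresses are removable, the differential is injective on $\mathfrak a/\mathfrak m\mathfrak a$. The $\rho$ functions then generate $\mathfrak a$, by Nakayama's lemma. ∎

**LEMMA 3.3 (Stress Lemma)** *If $d+\rho\le10$, every stress is removable.*

PROOF. Suppose not. Choose a non-removable stress $\omega$ with the least number $\ell$ of nonzero components $\lambda_1,\dots,\lambda_\ell$. Let $F_i$ and $a_i$ be the corresponding facets and normals. Put

$$Y_i=\operatorname{supp}\lambda_i,\qquad X=\bigcup_iY_i,\qquad O(e)=\{i\mid e\notin F_i\}.$$

For every vertex $e$ the stress equation gives

$$\sum_i\lambda_i(e)\,a_i=0,\qquad\sum_{i\in O(e)}(a_iu_e)\,\lambda_i=0.\tag{3}$$

By (F1), each $Y_i$ has at least four elements, and each $e\in X$ lies in at least four $Y_i$. This is impossible for $d\le2$. It is also impossible for $d=3$, where the vertex–facet incidence graph is planar and bipartite, so that each subgraph has a node of degree at most three. (This is the degeneracy argument of Rastanawi, Sinn, Ziegler 2021.) Hence $d\ge4$.

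By (3), $O(e)$ is never a singleton. If $O(e)=\{i,k\}$, then $\lambda_i$ and $\lambda_k$ are proportional. Minimality has two further consequences.

**(A)** *For each $j$ we have $\rho\ge\ell-2+\dim\operatorname{Dep}F_j$.*

Let $\omega'$ be a stress on $F_1,\dots,F_\ell$ with components $t_i\lambda_i$ for $i\ne j$ and an arbitrary $j$-th component. If $t_i\ne t_k$, then $\omega'-t_i\omega$ and $\omega'-t_k\omega$ are removable by minimality. So is their difference $(t_k-t_i)\omega$, a contradiction. Hence all $t_i$ equal some $t$. The stress $\omega'-t\omega$ has at most one nonzero component, so it vanishes. Thus the summation map on $\operatorname{Dep}F_j\oplus\bigoplus_{i\ne j}\mathbb R\lambda_i$ has a one-dimensional kernel, which proves (A).

**(B)** *If $e\in Y_j$, there are $e'\in Y_j$ and $i\in O(e')$ with $e\in Y_i$.*

Otherwise $Y_j$ lies in the face $G=\bigcap\{F_i\mid e\in Y_i\}$. Then $\omega'=(\lambda_i(e)\lambda_j)_i$ is a stress, and (2) and (3) give $\varphi(\omega')=\varphi_G(\lambda_j,\sum_i\lambda_i(e)a_i)=0$. So $\lambda_j(e)\omega-\omega'$ is non-removable and has fewer components. This proves (B).

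By (B), some $e\in X$ has $O(e)\ne\emptyset$, so $\ell\ge4+2=6$. By (A), $\ell\le\rho+1\le11-d$. Two cases remain.

*Case 1: $\ell=6$ and $d\in\{4,5\}$.* For $e\in X$, a nonempty $O(e)$ is a pair, and $e$ lies in the four other $Y_i$. Distinct pairs are disjoint. Indeed, $O(e)=\{1,2\}$ and $O(e')=\{1,3\}$ would give $e\in Y_3=Y_1\subset F_1$.

Say $O(e)=\{1,2\}$. Applying (B) to $e$ with $j=3$ yields a second pair not containing $3$, say $\{5,6\}$. Applying it with $j=5$ then yields the pair $\{3,4\}$.

From now on let $i\in\{1,3,5\}$. We have $\lambda_{i+1}=t_i\lambda_i$, and the vectors $b_i=a_i+t_ia_{i+1}\ne0$ satisfy $\sum\lambda_i\otimes b_i=0$. Evaluating at vertices belonging to the three pairs shows that the $b_i$ are multiples of one vector $b\ne0$. Hence

$$\lambda_i\otimes b_i=\kappa_i\otimes b,\qquad\kappa_1+\kappa_3+\kappa_5=0,\qquad b\in\operatorname{Ann}X,$$

where $\kappa_i$ is a nonzero multiple of $\lambda_i$. In particular, every element of $X$ lies in at least two of $Y_1,Y_3,Y_5$.

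We claim that each $Y_i$ is forced and that $|Y_i|=\operatorname{rk}Y_i+1$.

- If $d=5$, then $\rho\le5$, and (A) gives $\operatorname{Dep}F_i=\mathbb R\lambda_i$. So $Y_i$ is minimally dependent, and the other vertices of $F_i$ are independent modulo its span. Therefore $Y_i$ is a face.
- If $d=4$, then $Y_i$ meets each of the two other supports in at most two elements, by (F2). So $|Y_i|=4$. The set $Y_i$ and the face $F_i\cap F_{i+1}$ containing it both have rank three.

This proves the claim. Since $a_i$ vanishes on $Y_i$ but not on $X$, we get $|Y_i|\le\operatorname{rk}X\le d$. It follows that $2|X|\le3\operatorname{rk}X$, and so

$$\dim\operatorname{Dep}X=|X|-\operatorname{rk}X\le d/2<3.$$

The vectors $\kappa_1,\kappa_3$ have different supports, so they span $\operatorname{Dep}X$. Hence $X$ is forced. Now (2) gives the contradiction

$$\varphi(\omega)=\sum_i\varphi_{Y_i}(\kappa_i,b)=\varphi_X(\kappa_1+\kappa_3+\kappa_5,\,b)=0.$$

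*Case 2: $\ell=7$ and $d=4$.* Here $\rho\le6$, so (A) gives $\operatorname{Dep}F_j=\mathbb R\lambda_j$ and $|F_j|=5$ for all $j$. Let $\alpha$ and $\beta$ be the dimensions of the spans of the $a_i$ and of the $\lambda_i$. The stress equation implies $\alpha+\beta\le7$.

If $\alpha\le3$, then any three $a_i$ span all of them. So $O(e)=\emptyset$ for all $e\in X$, contrary to (B).

Suppose $\beta\le2$. For $e\in X$, the $\lambda_i$ vanishing at $e$ are then mutually proportional. By (F2), no three $\lambda_i$ are proportional. So the distinct nonempty sets $O(e)$, $e\in X$, are disjoint pairs. As seven is odd, some $F_j$ contains $X$. All $\lambda_i$ then lie in $\operatorname{Dep}F_j=\mathbb R\lambda_j$, which is impossible.

Thus $\beta=3$ and $\alpha=4$. The $a_i$ generate the cone over a 3-polytope $Q$ with seven vertices. Each vertex of $Q$ lies in at most three non-triangular facets of $Q$. Otherwise it would have at least four neighbours, and a different non-neighbour in each of four facets, so $Q$ would have at least nine vertices.

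Let $\bar u_e$ be the functional that $u_e$ induces on the span of the $a_i$. Since $\alpha=4$, it vanishes for at most one vertex $e$. For every other $e\in X$ it is nonnegative on the $a_i$ and zero on at least four of them. It is therefore a normal of a non-triangular facet $Q(e)$ of $Q$.

The relation $\sum_e\lambda_i(e)\bar u_e=0$ involves at most three facets of $Q$, and their normals are independent. Hence every $e\in Y_i$ with $\bar u_e\ne0$ has a partner $e'\in Y_i\setminus\{e\}$ with $Q(e')=Q(e)$. By (F2), no third vertex lies in all $F_k$ with $a_k\in Q(e)$. So the partner is unique and independent of $i$, and no vertex has $\bar u=0$.

Thus $X$ splits into couples. Each $Y_i$ is a union of couples with four or five elements, so it consists of exactly two couples. Each couple lies in at least four $Y_i$, so there are at most $\lfloor14/4\rfloor=3$ couples. There are then at most three different sets among $Y_1,\dots,Y_7$. One of them occurs three times, contrary to (F2). ∎

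### Proof of Proposition 3.2

It suffices to bound the codimension near each singular point, which we may take to be $U$.

We first remove redundant columns. Suppose that $u_e$ lies in the cone generated by the other columns, which form a matrix $U'$. Let $G$ be the smallest face containing $e$, and let $B\subset G\setminus\{e\}$ index a basis of the span of $U_G$. By (1), a nearby matrix $V=(V',v_e)$ belongs to $\mathcal R(U)$ exactly when $V'\in\mathcal R(U')$ and $v_e\in\operatorname{span}V_B$.

Express $v_e$ in a basis of columns of $V'$ containing $V_B$. This identifies $\mathcal R(U)$ locally with $\mathcal R(U')\times\mathbb R^{|B|}\times\{0\}$. So the assertion for $U'$ implies that for $U$, and we may assume that the columns span distinct extreme rays.

As $U$ is singular, Lemmas 3.2 and 3.3 give $\rho\ge11-d$. Near $U$, the set $\mathcal R(U)$ is the zero set of finitely many analytic functions on a connected analytic manifold of codimension $\rho$. If it had interior points in this manifold, the functions would vanish identically, and $U$ would not be singular. Hence $\mathcal R(U)$ has codimension at least $\rho+1$ near $U$. Its singular locus therefore has codimension at least

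$$\rho+2\ \ge\ 13-d$$

there. This proves Proposition 3.2, and with it Theorem 1.1. ∎

**REMARK 3.1** Let $U$ be a $5\times10$ matrix whose row space is the space of dependences of our ten vectors in $\mathbb R^5$. After any one vector is deleted, three pairs $C_i$ and one of $v',v''$ remain, and these positively span $\mathbb R^5$. By Gale duality, $U$ generates the cone over a 4-polytope with ten vertices.

The kernel map and the row space map are submersions from spaces of equal dimension to the same Grassmannian. Hence $\mathcal R(U)$ has a crossing of order 9 at $U$. Locally, $\mathcal R(U)$ is the product of the space of realizations of the polytope in $\mathbb R^4$ with ten scaling factors. That space is therefore not a topological manifold.

**REMARK 3.2** The numbers of constraints in Theorem 1.1(b) are not claimed to be minimal. The exact parameter threshold for $n=4$ also remains open.
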